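# Sharp Sample Complexity Lower Bounds for Estimation with Norm Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Banerjee, Chen, Fazayeli and Sivakumar showed that, for any norm and any isotropic sub-Gaussian design, a constant times the squared Gaussian width $w^2$ of the error cone is a sufficient number of samples. We prove a matching lower bound and identify the constant. Suppose that $\log p=o(n)$, and that projections of a row onto at most $n$ dimensions have squared lengths that fluctuate by $o(n)$. Then, on every convex cone, the restricted eigenvalue condition fails with $(1-\epsilon)w^2$ samples and holds with $(1+\epsilon)w^2$ samples. The coordinates may be dependent, and $w^2$ may be a vanishing fraction of $p$. We also give lower bounds for the nonconvex error set of the regularized estimator and for its estimation error. If either hypothesis is dropped, a bounded number of samples can suffice however large the width is. The results come from a universality theorem for convex least squares problems, for which the condition on projections is necessary and sufficient.

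## 1 Introduction

A structured parameter $\theta^*\in\mathbb R^p$ in the linear model $y=X\theta^*+\omega$ is commonly estimated by
$$\hat\theta=\operatorname*{argmin}_{\theta}\ \frac1{2n}\|y-X\theta\|^2+\lambda_nR(\theta),\tag{1}$$
where $R$ is a norm. Banerjee, Chen, Fazayeli and Sivakumar [4] analyzed (1) for all norms at once. They showed that if
$$\lambda_n\ge\beta R^*(X^T\omega/n)\tag{2}$$
for some $\beta>1$, then the error $\hat\Delta=\hat\theta-\theta^*$ lies in
$$E_r(\beta)=\{\Delta:R(\theta^*+\Delta)\le R(\theta^*)+R(\Delta)/\beta\}.$$
This set contains the convex error set $E_c=\{\Delta:R(\theta^*+\Delta)\le R(\theta^*)\}$ of constrained estimators. For a set $E$, write
$$\mathrm{RE}(E)=\inf_{u\in E\setminus\{0\}}\frac{\|Xu\|^2}{n\|u\|^2},\qquad W(E)=w(\operatorname{cone}(E)\cap B_2^p),$$
where $w$ is the Gaussian width. The error bound of [4] is inversely proportional to $\mathrm{RE}(E_r)$. Their Theorem 5 gives $\mathrm{RE}(E)\ge1-cW(E)/\sqrt n$ with high probability for every isotropic sub-Gaussian design. We ask whether some designs in this large class need fewer than $W(E)^2$ samples.

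For Gaussian designs and convex cones, the threshold is $W(E)^2$ [14, 8, 2]. Experiments suggest the same threshold for other designs [10]. For independent entries this was proved for the $L_1$ norm in [5] and for general convex cones by Oymak and Tropp [23], in both cases with $W(E)^2$ proportional to $p$.

Results for dependent coordinates need more structure. They restrict the penalty and take $n$ proportional to $p$ [1], require asymptotically normal projections in all feasible directions [21], or assume block or linear dependence [18, 20]. Some condition is needed, since Han and Shen [15] give an isotropic design for which the least squares risk differs from the Gaussian one. When the cone is a subspace, random matrix theory identifies the condition as concentration of quadratic forms [27, 7]. For heavy-tailed designs the width need not even give a sufficient sample size [28, 13].

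We show that, for sub-Gaussian rows, the condition known for subspaces is enough for all convex problems, with $p$ as large as $e^{o(n)}$. The main results are as follows.

**Least squares models:** Call a design *thin-shell* if the squared length of each projection of a row onto at most $n$ dimensions fluctuates by $o(n)$. When $\log p=o(n)$, this holds if and only if all convex least squares problems over bounded sets of width $O(\sqrt n)$ have the same limiting value as under a Gaussian design (Theorem 1).

**Restricted eigenvalue conditions:** For such designs and every norm, $\mathrm{RE}(E_c)$ and $\mathrm{RE}(E_r)$ tend to zero if $n\le(1-\epsilon)W(E_c)^2$. If $n\ge(1+\epsilon)W(E_c)^2$, then $\mathrm{RE}(E_c)$ is at least of order $\epsilon^2$ (Theorem 2). The width of the nonconvex set $E_r$ also gives a necessary sample size, up to a constant factor and a change of $\beta$ (Theorem 3).

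**Bounds on estimation error:** Under (2), and with $n\ge2W(E_r)^2$, strong signals have $\|\hat\Delta\|^2\ge W(E_c)^2/(n-W(E_c)^2)-o_P(1)$ at unit noise variance (Theorem 4).

**Designs that need fewer samples:** Without the thin-shell condition, $\mathrm{RE}(E_r)$ can be bounded below after $O(1)$ samples although $W(E_c)^2\approx p/2$. The condition on $\log p$ cannot be dropped either (Section 5).

Sections 2–4 state the results, Section 5 gives examples, and Section 6 concludes. The theorems are proved in the appendix.

We write $\|\cdot\|$ for the Euclidean norm, $g$ for a standard Gaussian vector, $h_T(a)=\sup_{u\in T}\langle a,u\rangle$, and $w(T)=\mathbb Eh_T(g)$. The set $\operatorname{cone}(E)$ is the closure of the nonnegative multiples of points of $E$. Limits are taken along an arbitrary sequence of problems with $n\to\infty$. The dimension, row distribution, sets and functions may depend on $n$, while $\kappa,\Lambda,\epsilon,\beta,\beta'$ are fixed. Since the sequence is arbitrary, each conclusion is uniform over the objects that vary.

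## 2 Least Squares Models: Universality of the Optimal Value

The rows of $X\in\mathbb R^{n\times p}$ are independent copies of a vector $x$ with
$$\mathbb Exx^T=I,\qquad \mathbb Ee^{\langle a,x\rangle}\le e^{\kappa^2\|a\|^2/2}\quad\text{for all }a.$$
Up to the normalization of $\kappa$, these are the centered isotropic sub-Gaussian designs of [4]. Define
$$\delta_n=\frac1n\ \sup_{P}\ \mathbb E\big|\|Px\|^2-\operatorname{rank}P\big|,$$
where $P$ ranges over orthogonal projections of rank at most $n$. The design is **thin-shell** if $\delta_n\to0$.

Independent coordinates give $\delta_n\le C\kappa^2/\sqrt n$, and four-wise independence is enough for this. A Poincaré inequality with constant $C_P$ gives $\delta_n\le2\sqrt{C_P/n}$. Log-concave rows are thin-shell by [17].

For a nonempty compact convex set $T$ and a continuous convex function $D$ on $T$, let
$$V=\min_{u\in T}\Big\{\frac{\|Xu\|^2}{2n}+D(u)\Big\},\qquad V^\circ=\min_{u\in T}\Big\{\frac12\Big(\|u\|-\frac{\langle g,u\rangle}{\sqrt n}\Big)_+^2+D(u)\Big\}.$$
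The second quantity is Gordon's auxiliary value, which does not involve the design.

**Theorem 1** *Suppose $\log(2p)=o(n)$.*

*(a) If the design is thin-shell, then $\mathbb E|V-\mathbb EV^\circ|\to0$ for all $D$ and all $T\subseteq\Lambda B_2^p$ with $w(T)\le\Lambda\sqrt n$.*

*(b) If the design is not thin-shell, this conclusion fails for some $D$ and $T$ with $\Lambda=1$.*

Nothing beyond convexity and continuity is asked of $D$. The set $T$ may contain directions in which $\langle x,u\rangle$ is far from normal, such as sparse vectors under a design of random signs.

The proof replaces rows by Gaussian rows in blocks of size $k$, where $\log(2p)\ll k\ll n$. It combines Lindeberg's method with the leave-one-out viewpoint of [11]. The main step, Lemma 3, concerns a smooth convex function on the span of a block. After a Gaussian shift, its value at a well-spread combination of the rows depends asymptotically only on the length of the coefficient vector.

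That step uses van Handel's convex domination theorem [26] and a coupling of Hua, Song and Tudose [16]. Comparisons between expected norms of sums and their Gaussian counterparts, effective from about $\log p$ summands on, appear in [29]. Here the coefficients depend on the data, so the comparison must be uniform over them. This is where the thin-shell condition enters.

## 3 Restricted Eigenvalue Conditions: Sample Complexity

In this section and the next, the design is thin-shell and $\log(2p)=o(n)$.

**Theorem 2** *Let $\mathcal C\ne\{0\}$ be a closed convex cone and let $0<\epsilon<1$.*

*(a) If $n\le(1-\epsilon)W(\mathcal C)^2$, then $\mathrm{RE}(\mathcal C)\to0$ in probability.*

*(b) If $n\ge(1+\epsilon)W(\mathcal C)^2$, then $\mathrm{RE}(\mathcal C)\ge c\epsilon^2/\kappa^4$ with probability tending to one, where $c>0$ is an absolute constant.*

Take $\mathcal C=\operatorname{cone}(E_c)$. The $\kappa$-dependent constant in the sample complexity given by [4, Theorem 5] can then be lowered to $1+\epsilon$, and for no norm can it be lowered to $1-\epsilon$. Since $E_c\subseteq E_r$, part (a) also applies to $\mathrm{RE}(E_r)$. The order $\epsilon^2$ in (b) is optimal already for a subspace and a Gaussian design.

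The set $E_r$ need not be convex, and it can be wider than $E_c$. Its own width also yields a lower bound.

**Theorem 3** *Let $1<\beta'<\beta$. For any norm and any $\theta^*\neq0$, if*
$$n\le\frac1{25}\Big(\frac1{\beta'}-\frac1\beta\Big)^2W(E_r(\beta))^2,$$
*then $\mathrm{RE}(E_r(\beta'))\to0$ in probability.*

## 4 Bounds on the Estimation Error

Let the noise be independent of $X$, with i.i.d. centered, unit-variance, $\kappa$-sub-Gaussian entries. Multiplying $\theta^*$ by a positive number leaves the cones of $E_r$ and $E_c$ unchanged, and hence also the error bound of [4]. Any bound with this invariance must cover strong signals.

**Theorem 4** *Let $\theta^*=\mu\theta_0$ with $\theta_0\ne0$. Suppose that $n\ge2W(E_r)^2$, and that $\lambda_n$ is deterministic and satisfies (2) with probability tending to one. There are numbers $\mu_n$ such that, whenever $\mu\ge\mu_n$, every minimizer of (1) satisfies*
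$$\|\hat\Delta\|^2\ge\frac{W(E_c)^2}{n-W(E_c)^2}-o_P(1).$$

The main term is the strong-signal error of norm-constrained least squares under a Gaussian design [22]. Thus the estimator of [4] cannot improve on that benchmark under any thin-shell design. The bound is informative when $n$ is of order $W(E_c)^2$.

## 5 Examples and Applications

**$L_1$ norm:** If $\theta^*$ has $s$ nonzero entries, with $s\to\infty$ and $s=o(p)$, then $W(E_c)^2\sim2s\log(p/s)$ [8, 2, 12]. This is much larger than $\log p$. So $2s\log(p/s)$ is the threshold for every thin-shell design, however slowly $s$ grows.

The remaining examples test the hypotheses. In each, $\beta=2$, $\theta^*=e_1$, and vectors are written $(a,v)\in\mathbb R\times\mathbb R^{p-1}$. If $R(a,v)=|a|+N(v)$ for a norm $N$, then
$$\operatorname{cone}(E_c)=\{a+N(v)\le0\},\qquad E_r\subseteq\{N(v)\le3|a|\}.$$

**Designs that are not thin-shell:** Take $N(v)=\|v\|$. Then $\operatorname{cone}(E_c)$ is congruent to its polar, so $W(E_c)^2\ge p/2-1$. For $0<q\le1/2$, let
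$$x=\big(\varepsilon,\ bg/\sqrt{1-q}\big),$$
where $\varepsilon$ is a random sign, $b\in\{0,1\}$ vanishes with probability $q$, and $\varepsilon,b,g$ are independent. This vector is isotropic with $\kappa\le\sqrt2$.

With probability at least $1-e^{-qn/8}$, at least $qn/2$ rows have $b=0$. Each such row contributes $a^2\ge\|u\|^2/10$ to $\|Xu\|^2$ for $u\in E_r$. Hence $\mathrm{RE}(E_r)\ge q/20$. With $q=1/2$, a bounded number of samples suffices in every dimension.

With $q=n^{-1/2}$ the design is thin-shell, and $\mathrm{RE}(E_r)$ is still positive with high probability. So the conclusion of Theorem 2(a) cannot be strengthened to $\mathrm{RE}=0$.

**Exponentially large dimension:** Take $N(v)=6\|v\|_1$, and let $x$ consist of independent signs, so that $\delta_n\le\sqrt{2/n}$. On $E_r$ we have $|\langle x,u\rangle|\ge|a|/2$ and $\|u\|^2\le5a^2/4$. Thus $\mathrm{RE}(E_r)\ge1/5$ for every $n\geq 1$. However, $W(E_c)^2\ge c\log p$, because the cone contains the vectors $(-6,\pm e_j)$. So Theorem 2(a) fails if $\log p=o(n)$ is weakened to $\log p=O(n)$.

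**Anisotropic designs:** For rows $\Sigma^{1/2}x$, Theorem 2 applies to the cone $\Sigma^{1/2}\mathcal C$, as is familiar for Gaussian designs [3]. The width of $\mathcal C$ cannot be used in its place. Take $N(v)=p^{1/4}\|v\|$, $\Sigma=\operatorname{diag}(1,\sqrt p,\dots,\sqrt p)$ and Gaussian $x$. Then $W(E_c)^2\asymp\sqrt p$, and $1\le u^T\Sigma u\le2$ for all unit $u\in\operatorname{cone}(E_c)$. The image of this cone is the cone of the example with $N(v)=\|v\|$, so $\mathrm{RE}(E_c)\to0$ at $n=\lfloor p/3\rfloor$. In particular, the constant in [4, Theorem 6] cannot be independent of $\Sigma$.

## 6 Conclusions

For thin-shell sub-Gaussian designs with $\log p=o(n)$, the squared Gaussian width is the exact sample complexity of the restricted eigenvalue condition on any convex cone. Over the full sub-Gaussian class it is only an upper bound, and it can be too large by a factor of order $p$.

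We have not obtained rates of convergence or the exact threshold for the nonconvex set $E_r$. The argument uses the rotation invariance of the squared loss, so it does not cover generalized linear models.

# Appendix

## A Background and Preliminaries

We use Gaussian concentration, the Gaussian Poincaré inequality, the Efron–Stein inequality, symmetrization and contraction in their standard forms. In particular, if $T\subseteq\Lambda B_2^p$, then
$$\operatorname{Var}h_T(g)\le\Lambda^2,\qquad \Big\|\sup_{u\in T}|\langle g,u\rangle|\Big\|_{L^2}\le2w(T)+2\Lambda.\tag{3}$$

The set $\mathcal H=\{H:0\preceq H\preceq I/n,\ \operatorname{tr}H\le1\}$ is the convex hull of the matrices $P/n$, with $P$ a projection of rank at most $n$. Hence
$$\delta_n=\sup_{H\in\mathcal H}\mathbb E|x^THx-\operatorname{tr}H|.\tag{4}$$

Write $P_sF(a)=\mathbb EF(a+\sqrt s\,g)$. Let $F\ge0$ be convex with at most quadratic growth. Then $b\mapsto P_{b^2}F(a)$ is even and convex, with derivative $b\operatorname{tr}\nabla^2P_{b^2}F(a)$. Comparing its values at $b$ and $2b$ gives
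$$\operatorname{tr}\nabla^2P_sF(a)\le P_{4s}F(a)/s.\tag{5}$$

We also need four results from the literature.

**Fact 1** (Convex Gaussian min-max theorem [14, 24]). Let $T,S$ be compact convex sets, and let $\Theta$ be continuous and convex-concave on $T\times S$. For independent $G,g,h$ with standard Gaussian entries, put
$$A=\min_{u\in T}\max_{v\in S}\{\langle v,Gu\rangle+\Theta(u,v)\},\qquad A^\circ=\min_{u\in T}\max_{v\in S}\{\|u\|\langle h,v\rangle-\|v\|\langle g,u\rangle+\Theta(u,v)\}.$$
Then $\mathbb P(|A-m|>s)\le2\mathbb P(|A^\circ-m|\ge s)$ for all $m\in\mathbb R$ and $s>0$.

**Fact 2** ([19]; compare [4, Theorem 5]). For $N\subseteq S^{p-1}$ and $s\ge1$, with probability at least $1-2e^{-s^2}$,
$$\sup_{u\in N}\big|\|Xu\|-\sqrt n\big|\le C\kappa^2(w(N)+s).$$

**Fact 3** (Matrix Hoeffding inequality [25]). If $A_i$ are independent centered symmetric $p\times p$ matrices with $\|A_i\|_{op}\le a_i$, then $\mathbb E\|\sum_iA_i\|_{op}^2\le C\log(2p)\sum_ia_i^2$.

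**Fact 4** ([26, Theorem 1.1] and [16, Proposition 3.3]). Let $x$ be centered, $\kappa$-sub-Gaussian and finitely supported. Let $K=C\kappa$, with $C$ a large absolute constant. Then $x$ can be coupled with a standard Gaussian vector $\gamma$ so that $x=K\,\mathbb E[\gamma\mid x]$, and so that each conditional law of $\gamma$ given $x$ has a log-concave density with respect to the Gaussian measure. By Caffarelli's theorem [6], each of these laws is the image of the standard Gaussian measure under a 1-Lipschitz map.

## B Least Squares Models: Universality of the Optimal Value

### B.1 Completing a Row to a Gaussian Vector

**Lemma 1** *Let $x$ be finitely supported or standard Gaussian. There are a random vector $Z$ and a random symmetric matrix $\tau$ such that $(x+Z)/K$ is standard Gaussian, $\mathbb E[Z\mid x]=0$, $\|\tau\|_{op}\le K^2$, and*
$$\mathbb E[\langle Z,\nabla\phi(Z)\rangle\mid x]=\mathbb E[\langle\tau,\nabla^2\phi(Z)\rangle\mid x]\tag{6}$$
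*for every smooth $\phi$ with bounded Hessian. Moreover, $A=\mathbb E[\tau\mid x]-(K^2-1)I$ satisfies*
$$\sup_{H\in\mathcal H}\mathbb E|\langle A,H\rangle|\le\delta_n+K^2\sqrt{2/n}.\tag{7}$$

*Proof:* For Gaussian $x$, take an independent $Z\sim N(0,(K^2-1)I)$ and $\tau=(K^2-1)I$.

Otherwise put $Z=K\gamma-x$, with $\gamma$ from Fact 4. Given $x$, write $\gamma=S(g)$ with $S$ 1-Lipschitz. We use the standard Stein kernel for functions of Gaussian vectors, as in [9]. Let $g_r=rg+\sqrt{1-r^2}\,g'$, where $g'$ is an independent copy of $g$ and $r$ is independent and uniform on $[0,1]$. Apply the identity
$$\operatorname{Cov}(f_1(g),f_2(g))=\mathbb E\langle\nabla f_1(g_r),\nabla f_2(g)\rangle$$
to each pair $Z_j,\ \partial_j\phi(Z)$ and sum over $j$. This gives (6), with $\tau$ the symmetric part of $K^2\,\mathrm DS(g_r)\,\mathrm DS(g)^T$.

Taking $\phi$ quadratic gives $\mathbb E[\tau\mid x]=\mathbb E[ZZ^T\mid x]=K^2\mathbb E[\gamma\gamma^T\mid x]-xx^T$. Therefore
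$$A=K^2\,\mathbb E[\gamma\gamma^T-I\mid x]-(xx^T-I).$$
Now (7) follows from (4) and $\operatorname{Var}(\gamma^TH\gamma)=2\operatorname{tr}H^2\le2/n$. ∎

### B.2 Convex Functions on the Span of a Block

**Lemma 2** *Let $\phi(v,g)\ge0$ be convex in $v\in\mathbb R^m$. Suppose that, for $\|v\|\le2\rho$, the function $\sqrt{\phi(v,\cdot)}$ is $\ell$-Lipschitz and $\mathbb E\phi(v,g)\le L$. If $L$ is fixed and $\ell^2m\to0$, then*
$$\sup_{\|v\|\le\rho}|\phi(v,g)-\mathbb E\phi(v,g)|\to0\quad\text{in }L^2.$$

*Proof:* Fix $0<\zeta\le1/4$. Take a $\zeta\rho$-net of the ball of radius $2\rho$ with at most $(5/\zeta)^m$ points. Let $U$ be the maximum of $|\sqrt\phi-\sqrt{\mathbb E\phi}|$ over the net. Gaussian concentration gives $\|U\|_{L^4}\le C\ell\sqrt{m\log(5/\zeta)}\to0$.

The convex hull of the net contains the ball of radius $7\rho/4$. On that ball, both $\phi$ and $\mathbb E\phi$ lie between $0$ and $(\sqrt L+U)^2$. By convexity, both are $2(\sqrt L+U)^2/\rho$-Lipschitz on the ball of radius $5\rho/4$. So the supremum is at most
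$$U(2\sqrt L+U)+4\zeta(\sqrt L+U)^2.$$
Let $n\to\infty$ and then $\zeta\to0$. ∎

In Lemmas 3 and 4, $x$ is thin-shell and is as in Lemma 1. The matrix $Y\in\mathbb R^{k\times p}$ has independent copies of $x$ as its rows, where $\log(2p)=o(k)$ and $k=o(n)$.

**Lemma 3** *Fix $\rho,L>0$ and put $t=2K^2\rho^2$. Let $F\ge0$ be convex with $(L/n)$-Lipschitz gradient. Put $f(s)=P_sF(0)$, and suppose $f(24t)\le L$. Let $g$ be independent of $Y$. There is $C_1=C_1(K,\rho,L)$ such that, for each fixed $M>0$,*
$$\big|F(\sqrt t\,g+Y^Tv)-f(t+\|v\|^2)\big|\le C_1\sum_{i=1}^k\Big(v_i^2-\frac Mk\Big)_++o_P(1),$$
*where the $o_P(1)$ term is uniform over $\|v\|\le\rho$.*

*Proof:* Apply Lemma 1 independently to each row, obtaining $Z_i,\tau_i,A_i$. The matrix $G$ with rows $(Y_i+Z_i)/K$ is standard Gaussian.

*Step 1: Gaussian rows.* Since $F\ge0$, we have $\|\nabla F\|^2\le2LF/n$. So $\sqrt F$ is $\sqrt{L/(2n)}$-Lipschitz. Lemma 2, applied in the variable $(b,Kv)\in\mathbb R^{k+1}$, gives
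$$\Upsilon:=\sup_{b^2+K^2\|v\|^2\le6t}\big|F(bg+KG^Tv)-f(b^2+K^2\|v\|^2)\big|\to0\quad\text{in }L^2.\tag{8}$$
We work on the event $\mathbb E[\Upsilon^2\mid Y]\le1$, whose probability tends to one. On it, for all $(b,v)$ in the range of (8),
$$\mathbb E[F(bg+KG^Tv)^2\mid Y]\le(L+1)^2.\tag{9}$$

*Step 2: Interpolation given $Y$.* Fix $Y$ and $v$ with $\|v\|\le\rho$. Put
$$s=(K^2-1)\|v\|^2\le t/2,\qquad \tilde F=P_{t-s}F,\qquad U_\alpha=Y^Tv+\sqrt\alpha\sum_iv_iZ_i+\sqrt{(1-\alpha)s}\,g.$$
At $\alpha=0$ we have $\mathbb E[\tilde F(U_0)\mid Y]=P_tF(Y^Tv)$. At $\alpha=1$ we have $U_1=KG^Tv$. Since $t-s+K^2\|v\|^2=t+\|v\|^2$, (8) gives
$$\big|\mathbb E[\tilde F(U_1)\mid Y]-f(t+\|v\|^2)\big|\le\mathbb E[\Upsilon\mid Y].$$
Let $H_\alpha=\nabla^2\tilde F(U_\alpha)$. By (6) and Gaussian integration by parts,
$$\frac{d}{d\alpha}\mathbb E[\tilde F(U_\alpha)\mid Y]=\frac12\,\mathbb E\Big[\Big\langle\sum_iv_i^2\big(\tau_i-(K^2-1)I\big),H_\alpha\Big\rangle\ \Big|\ Y\Big].\tag{10}$$

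We have $0\preceq H_\alpha\preceq(L/n)I$, and (5) gives $\operatorname{tr}H_\alpha\le(2/t)P_{4t}F(U_\alpha)$. Given $Y$, the vectors $\sum_iv_iZ_i$ and $g$ are independent and centered. So increasing their coefficients can only increase the conditional mean of the convex function $F^2$. Jensen's inequality and (9) now give
$$\mathbb E[(\operatorname{tr}H_\alpha)^2\mid Y]\le\frac4{t^2}\,\mathbb E[F(\sqrt{5t}\,g+KG^Tv)^2\mid Y]\le L_1^2,\qquad L_1:=\frac{2(L+1)}t.$$

*Step 3: Bounding the derivative.* Put $c_i=\min(v_i^2,M/k)$. The matrix paired with $H_\alpha$ in (10) equals
$$\sum_i(v_i^2-c_i)\big(\tau_i-(K^2-1)I\big)+\sum_ic_i\big(\tau_i-\mathbb E[\tau_i\mid Y]\big)+\sum_ic_iA_i.$$
We bound the contributions of these three sums to (10) in absolute value.

The first contributes at most $K^2L_1\sum_i(v_i^2-M/k)_+$.

The terms of the second are independent and centered given $Y$. By Fact 3 and the Cauchy–Schwarz inequality, it contributes at most $CK^2L_1M\sqrt{\log(2p)/k}$. This bound holds for each fixed pair $(Y,v)$ on our event, so no union bound over $v$ is needed.

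For the third, note that $H_\alpha/(L+\operatorname{tr}H_\alpha)\in\mathcal H$. Its contribution is therefore at most $M(L+L_1)\,\Xi$, where
$$\Xi=\sup_{H\in\mathcal H}\frac1k\sum_i|\langle A_i,H\rangle|$$
is a function of $Y$ alone. The $A_i$ are i.i.d. with $\|A_i\|_{op}\le2K^2$. Symmetrization with random signs $\varepsilon_i$, contraction, (7) and Fact 3 give
$$\mathbb E\,\Xi\le\sup_{H\in\mathcal H}\mathbb E|\langle A_1,H\rangle|+\frac2k\,\mathbb E\Big\|\sum_i\varepsilon_iA_i\Big\|_{op}\le\delta_n+K^2\sqrt{\frac2n}+CK^2\sqrt{\frac{\log(2p)}k}\to0.$$
Integrating (10) over $\alpha$ proves the claim with $P_tF(Y^Tv)$ in place of $F(\sqrt t\,g+Y^Tv)$, and with $C_1=K^2L_1$.

*Step 4: Removing the average over $g$.* For $\|v\|\le2\rho$, Jensen's inequality and (9) give
$$P_tF(Y^Tv)\le\mathbb E[F(\sqrt t\,g+KG^Tv)\mid Y]\le L+1.$$
So Lemma 2 applies, conditionally on $Y$, to $\phi(v,g)=F(\sqrt t\,g+Y^Tv)$. It shows that this function is within $o_P(1)$ of $P_tF(Y^Tv)$, uniformly over $\|v\|\le\rho$. ∎

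### B.3 Adding One Block of Rows

**Lemma 4** *Fix $\eta>0$. Let $T$ be as in Theorem 1(a), let $\Phi$ be continuous and $\eta$-strongly convex on $T$, and let $z\sim N(0,\eta^2I)$ be independent of $Y$. Put*
$$J=\min_{u\in T}\Big\{\Phi(u)-\frac{\langle z,u\rangle}{\sqrt n}+\frac{\|Yu\|^2}{2n}\Big\}-\min_{u\in T}\Big\{\Phi(u)-\frac{\langle z,u\rangle}{\sqrt n}\Big\}.$$
*Then $\mathbb EJ=(k/n)(m+o(1))$, where, for a given $K$, the number $m$ does not depend on the distribution of the rows of $Y$.*

*Proof:* *Step 1: The dual problem.* Let $\Psi(z)=\max_{u\in T}\{\langle z,u\rangle/\sqrt n-\Phi(u)\}$, with maximizer $u(z)$. The function $\Psi$ is convex, and its gradient $u(z)/\sqrt n$ is $1/(\eta n)$-Lipschitz. By the minimax theorem,
$$J=\Psi(z)-\min_{v\in\mathbb R^k}\Big\{\Psi\big(z+\sqrt{k/n}\,Y^Tv\big)+\frac k{2n}\|v\|^2\Big\}.$$
Set $\rho=\Lambda+4$ and $t=2K^2\rho^2$. For large $n$ we can write $z=z_0+\sqrt{tk/n}\,g$, where $z_0\sim N(0,\sigma^2I)$ is independent of $g$ and $\sigma\ge\eta/2$. Define
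$$F(a)=\frac nk\Big[\Psi\big(z_0+\sqrt{k/n}\,a\big)-\Psi(z_0)-\sqrt{k/n}\,\langle\nabla\Psi(z_0),a\rangle\Big],\qquad f(s)=P_sF(0).$$
Then $F\ge0$ is convex with $1/(\eta n)$-Lipschitz gradient. Write $u(z_0)=re$, with $\|e\|=1$ and $0\le r\le\Lambda$, and put $\xi=Ye/\sqrt k$. Substituting,
$$\frac nkJ=\phi(0)-\min\phi,\qquad \phi(v)=F(\sqrt t\,g+Y^Tv)+r\langle\xi,v\rangle+\frac12\|v\|^2.$$

Since $\Psi(a')-\Psi(a)\le h_T(a'-a)/\sqrt n$, averaging over $z_0$ gives
$$\mathbb Ef(s)=\frac nk\Big[\mathbb E\Psi\big(\sqrt{\sigma^2+sk/n}\,g\big)-\mathbb E\Psi(\sigma g)\Big]\le\frac{s}{2\sigma}\cdot\frac{w(T)}{\sqrt n}\le\frac{\Lambda s}\eta.$$
By Markov's inequality, the hypotheses of Lemma 3 hold with a fixed $L\ge1/\eta$, except for a set of $z_0$ of probability $O(1/L)$. In Steps 2 and 3 we condition on a $z_0$ outside this set.

*Step 2: Approximation near a line.* Consider $v=-b\xi+d$, where $|b|\le\Lambda+2$, $d\perp\xi$ and $\|d\|\le1$. Since $\mathbb E\langle x,e\rangle^4=O(1)$, we have $\|\xi\|\to1$ in probability. So with probability tending to one, all such $v$ satisfy $\|v\|\le\rho$. Also,
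$$\sum_i\Big(v_i^2-\frac Mk\Big)_+\le2\|d\|^2+\sum_i\Big(2(\Lambda+2)^2\xi_i^2-\frac Mk\Big)_+,$$
and the last sum has mean $O(1/M)$. By (5), $f$ is $O(1)$-Lipschitz on $[t,2t]$. As $M$ is arbitrary, Lemma 3 yields
$$|\phi(-b\xi+d)-\chi(b)|\le C_2\|d\|^2+o_P(1),\qquad \chi(b):=f(t+b^2)-rb+\frac{b^2}2,\tag{11}$$
uniformly in $b$ and $d$, for a constant $C_2$.

*Step 3: The global minimum.* The function $b\mapsto f(t+b^2)=\mathbb EF(\sqrt t\,g+bg')$ is even and convex. So $\chi$ is 1-strongly convex, and its minimizer lies in $[0,r]$.

By (11) with $d=0$, with probability tending to one the minimizer of $\phi$ on the whole line $\mathbb R\xi$ is a point $\tilde v=-\tilde b\xi$ with $|\tilde b|<\Lambda+2$. It satisfies $\phi(\tilde v)=\min\chi+o_P(1)$ and $\nabla\phi(\tilde v)\perp\xi$.

Fix $\zeta\in(0,1)$, and take $d$ of length $\zeta$ in the direction of $\nabla\phi(\tilde v)$. Convexity and (11) give
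$$\zeta\|\nabla\phi(\tilde v)\|\le\phi(\tilde v+d)-\phi(\tilde v)\le C_2\zeta^2+o_P(1).$$
Hence $\|\nabla\phi(\tilde v)\|=o_P(1)$. Since $\phi$ is 1-strongly convex,
$$\phi(\tilde v)\ge\min\phi\ge\phi(\tilde v)-\tfrac12\|\nabla\phi(\tilde v)\|^2.$$
Therefore
$$\frac nkJ=\chi(0)-\min\chi+o_P(1).\tag{12}$$

*Step 4: Expectations.* Since $L$ is arbitrary, (12) also holds without conditioning on $z_0$. We have $0\le\chi(0)-\min\chi\le\Lambda^2/2$. We also have $0\le(n/k)J\le\|Yu(z)\|^2/(2k)$, and the right side is bounded in $L^2$ because $u(z)$ is independent of $Y$. So (12) holds in $L^1$. Take $m=\mathbb E[\chi(0)-\min\chi]$, which does not involve $Y$. ∎

### B.4 Proof of Theorem 1(a)

*Concentration.* Let $V_{-i}$ and $u_{-i}$ be the value and a minimizer after the term of row $i$ is deleted. Then $0\le V-V_{-i}\le\langle X_i,u_{-i}\rangle^2/(2n)$. The Efron–Stein inequality gives $\operatorname{Var}V=O(1/n)$. It remains to show that $\mathbb EV-\mathbb EV^\circ\to0$.

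*Gaussian designs.* Write $\|Xu\|^2/(2n)=\max_v\{\langle v,Xu\rangle-n\|v\|^2/2\}$. Apply Fact 1 with $v$ in a ball, and let its radius tend to infinity. The auxiliary value is
$$\min_{u\in T}\Big\{\frac1{2n}\big(\|u\|\|h\|-\langle g,u\rangle\big)_+^2+D(u)\Big\}.$$
By (3) and $\|h\|/\sqrt n\to1$, this is $V^\circ+o_P(1)$. The Poincaré inequality and (3) give $\operatorname{Var}V^\circ=O(1/n)$. So $V-\mathbb EV^\circ\to0$ in probability, and the variance bound on $V$ gives $\mathbb EV-\mathbb EV^\circ\to0$.

*Reduction to finite support.* Condition $x$ on increasing finite partitions that generate the Borel sets, and then normalize the covariance. This gives finitely supported isotropic vectors that converge to $x$ in $L^2$ and are eventually $2\kappa$-sub-Gaussian. For fixed $n$ and $p$, both $\delta_n$ and $\mathbb EV$ converge along this approximation. So we may assume that $x$ is finitely supported.

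*Exchange of rows.* Fix $\eta>0$ and add $\eta\|u\|^2/2-\langle z,u\rangle/\sqrt n$ to the objective, with an independent $z\sim N(0,\eta^2I)$. By (3), this changes the expected value by $O(\eta)$ for any design.

Let $k_0=\lceil\sqrt{n\log(2p)}\rceil$, and divide the rows into blocks with sizes between $k_0$ and $2k_0$. Replace the blocks by Gaussian blocks one at a time. At each replacement, condition on the other rows and absorb them, together with $D$ and $\eta\|u\|^2/2$, into $\Phi$.

Lemma 4 applies with the same $K$ to the original block and to the Gaussian block. So replacing a block of size $k$ changes the expected value by $o(k/n)$. This is uniform in $\Phi$ and $k$, because Lemma 4 holds along arbitrary sequences. The total change is $o(1)$. Letting $\eta\to0$ completes the proof. ∎

### B.5 Proof of Theorem 1(b)

This is the obstruction known for the Marchenko–Pastur law [27]. Along a subsequence there are a fixed $\delta>0$ and projections $P$ of rank $d\le n$ with $\operatorname{Var}\|Px\|^2\ge\delta^2n^2$. Identify the range of $P$ with $\mathbb R^d$, and let $T$ be its unit ball. For $s>0$ and a sign vector $\varepsilon\in\{\pm1\}^d$, let
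$$D(u)=\frac{\|u\|^2}{2s}-\frac{\langle\varepsilon,u\rangle}{s\sqrt n}.$$
Put $S=PX^TXP/n$, viewed as a $d\times d$ matrix. The minimizer over $\mathbb R^d$ is $(I+sS)^{-1}\varepsilon/\sqrt n$, which lies in $T$. Averaging over $\varepsilon$,
$$\mathbb EV=-\frac1{2sn}\mathbb E\operatorname{tr}(I+sS)^{-1}=-\frac d{2sn}+\frac d{2n}-\frac s{2n}\mathbb E\operatorname{tr}S^2+O_\kappa(s^2),$$
since Fact 2 bounds $\mathbb E\|S\|_{op}^3$.

Now $\mathbb E\operatorname{tr}S^2=\mathbb E\|Px\|^4/n+(1-1/n)d$. So $\mathbb EV$ differs from its Gaussian counterpart by at least $\frac s2(\delta^2-2/n)-O_\kappa(s^2)$. For a small fixed $s$ this stays bounded away from zero, and some choice of $\varepsilon$ has at least the average gap. The Gaussian value is $\mathbb EV^\circ+o(1)$ by part (a), so the conclusion fails for $X$. ∎

## C Restricted Eigenvalue Conditions: Sample Complexity

Both lower bounds use the following consequence of Theorem 1. If $T\subseteq B_2^p$ is compact and convex with $w(T)=\sqrt n$, then
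$$\min_{u\in T}\|Xu\|^2/n\to0\quad\text{in probability}.\tag{13}$$
Indeed, for $D=0$ we have $0\le V^\circ\le\frac12(1-h_T(g)/\sqrt n)_+^2$, and the right side has mean at most $1/(2n)$ by (3).

### C.1 Proof of Theorem 2

*Part (a).* Fix a unit vector $e\in\mathcal C$, and let $T_0=\{u\in\mathcal C\cap B_2^p:\langle u,e\rangle\ge0\}$. The map $u\mapsto u+\max(0,-\langle u,e\rangle)e$ sends $\mathcal C\cap B_2^p$ into $T_0$. Hence $w(T_0)\ge W(\mathcal C)-1$, and $\zeta:=\sqrt n/w(T_0)\le1-\epsilon/3$ for large $n$.

The set $T=(1-\zeta)e+\zeta T_0$ is convex, lies in $\mathcal C\cap B_2^p$, and has width $\sqrt n$. All its points have length at least $\epsilon/3$. Now apply (13).

*Part (b).* We first show that most of the rows leave only a narrow set of nearly null directions. The remaining rows then control that set.

Split $X$ into $X^{(1)}$ and $X^{(2)}$, with $n_2=\lfloor\epsilon n/4\rfloor$ rows in $X^{(2)}$ and $n_1=n-n_2$ rows in $X^{(1)}$. Then $n_1\ge(1+\epsilon/2)W(\mathcal C)^2$, and $X^{(1)}$ is thin-shell. Fix $a>0$ and an independent Gaussian vector $g'$. Consider $V$ and $V^\circ$ for $X^{(1)}$, with
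$$T=\mathcal C\cap B_2^p,\qquad D(u)=-a\langle g',u\rangle/\sqrt{n_1}.$$
Put $b=a\sqrt{2/\epsilon}$. The inequality $\frac12s_+^2\ge bs-b^2/2$ gives
$$V^\circ\ge-\frac{b^2}2-\Big(\frac{h_T(bg+ag')}{\sqrt{n_1}}-b\Big)_+.$$
The mean of $h_T(bg+ag')$ is $\sqrt{a^2+b^2}\,W(\mathcal C)\le b\sqrt{n_1}$. By (3), it follows that $\mathbb E_{g,g'}V^\circ\ge-a^2/\epsilon-o(1)$. Theorem 1 is uniform in $D$, so it may be averaged over $g'$. This gives
$$\mathbb E_{g'}V\ge-a^2/\epsilon-o_P(1).$$

Let $N=\{u\in\mathcal C\cap S^{p-1}:\|X^{(1)}u\|^2\le2a^2n_1/\epsilon\}$. If $N$ is nonempty, restricting the minimum to $N$ gives
$$\mathbb E_{g'}V\le a^2/\epsilon-a\,w(N)/\sqrt{n_1}.$$
So with probability tending to one, $N$ is empty or $w(N)\le3a\sqrt n/\epsilon$.

Choose $a=c_0\epsilon^{3/2}/\kappa^2$ with a small absolute constant $c_0$. The set $N$ is independent of $X^{(2)}$. By Fact 2, with probability tending to one, $\|X^{(2)}u\|^2\ge n_2/4$ for all $u\in N$. Every other unit vector of $\mathcal C$ has $\|X^{(1)}u\|^2\ge2c_0^2\epsilon^2n_1/\kappa^4$. ∎

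### C.2 Proof of Theorem 3

Let $R'$ be the directional derivative of $R$ at $\theta^*$. It is sublinear, and $R'\le R$. By convexity, $R'\le R/\beta$ on $\operatorname{cone}(E_r(\beta))$. Conversely, if $R'(u)<R(u)/\beta'$, then a small positive multiple of $u$ lies in $E_r(\beta')$.

Let $u_0$ maximize $R$ over the unit vectors of $\operatorname{cone}(E_r(\beta))$, so that $R(u_0)$ is the norm compatibility constant of [4]. Let $T_0$ be the convex hull of $\operatorname{cone}(E_r(\beta))\cap B_2^p$. Then $w(T_0)=W(E_r(\beta))$, and $R\le R(u_0)$ on $T_0$.

Put $\zeta=5\sqrt n/(4w(T_0))$. The hypothesis gives $4\zeta\le1/\beta'-1/\beta<1$. For every $u\in T_0$,
$$R'(u_0+\zeta u)\le\Big(\frac1\beta+\zeta\Big)R(u_0)<\frac{1-\zeta}{\beta'}R(u_0)\le\frac{R(u_0+\zeta u)}{\beta'}.$$
So the convex set $T=\frac45(u_0+\zeta T_0)$ lies in $\operatorname{cone}(E_r(\beta'))$. Its width is $\sqrt n$, and its points have lengths in $[3/5,1]$. Now apply (13). ∎

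## D Bounds on the Estimation Error

*Proof of Theorem 4:* Passing to subsequences, we may assume that $W(E_c)^2/n\to\nu\le1/2$. There is nothing to prove if $\nu=0$. Otherwise fix $\rho>0$ with $\rho^2<\nu/(1-\nu)\le1$. It suffices to show that $\|\hat\Delta\|>\rho$ with probability tending to one.

Choose $0<\zeta<1/4$ so that
$$c_1:=\sqrt\nu-\frac{\rho+\zeta}{\sqrt{1+(\rho+\zeta)^2}}>0.$$
Let
$$T_1=\operatorname{conv}\big(\operatorname{cone}(E_r)\cap\rho B_2^p\big),\qquad T_2=T_1+\zeta\big(\operatorname{cone}(E_c)\cap B_2^p\big).$$
Let $D$ be $\lambda_n$ times the directional derivative of $R$ at $\theta_0$. It is sublinear, and $D\le0$ on $\operatorname{cone}(E_c)$. As $\mu\to\infty$, the functions $\lambda_n(R(\mu\theta_0+u)-R(\mu\theta_0))$ decrease to $D(u)$. By Dini's theorem we can choose $\mu_n$ so that the difference is at most $1/n$ on $2B_2^p$ for all $\mu\ge\mu_n$.

The augmented rows $(X_i,\omega_i)$ are isotropic and $\kappa$-sub-Gaussian. By (4), their value of $\delta_n$ exceeds that of $X$ by at most $4/n$. So Theorem 1 applies to the sets $T_j\times\{-1\}$. The corresponding values are
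$$V_j=\min_{u\in T_j}\Big\{\frac{\|Xu-\omega\|^2}{2n}+D(u)\Big\},\qquad V_j^\circ=\min_{u\in T_j}\Big\{\frac12b(u)_+^2+D(u)\Big\},$$
where $b(u)=\sqrt{1+\|u\|^2}-(\langle g,u\rangle-g_0)/\sqrt n$ and $g_0\sim N(0,1)$.

Let $u_c$ maximize $\langle g,\cdot\rangle$ over $\operatorname{cone}(E_c)\cap B_2^p$. By (3), with probability tending to one, every $u\in T_1$ satisfies
$$b(u)\ge\frac14,\qquad b(u+\zeta u_c)\le b(u)-\frac{\zeta c_1}2.$$
The first inequality uses $w(T_1)=\rho W(E_r)\le\sqrt{n/2}$. The second uses the definition of $c_1$ and $\langle g,u_c\rangle/\sqrt n\to\sqrt\nu$.

Also $D(u+\zeta u_c)\le D(u)$. Taking $u$ to be a minimizer for $V_1^\circ$, we get $V_2^\circ\le V_1^\circ-\zeta c_1/16$ on this event. Since $V_2^\circ\le V_1^\circ$ always, Theorem 1 gives
$$V_2\le V_1-\zeta c_1/32$$
with probability tending to one.

For large $n$ this gap exceeds $1/n$, so no minimizer of (1) has its error in $T_1$. Under (2) the error lies in $E_r$ by [4, Lemma 1]. Hence $\|\hat\Delta\|>\rho$. ∎
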